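# Label Spreading in Any Dimension: A Stability Inequality and Soft Label Guarantees on Sparse Nearest Neighbor Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Probabilistic label spreading estimates the class distribution of every point in a dataset from few noisy annotations. It is run on sparse $k$-nearest neighbor graphs of learned embeddings, whereas its consistency theory requires Lipschitz labels, a regular density and graphs of growing degree. We give a finite-sample theory, in mean squared error, that needs none of these. On every unweighted $k$-nearest neighbor graph, in any dimension and for any spreading intensity, the spreading operator amplifies the mean square of a label perturbation by a factor of at most 16. This yields a risk bound with absolute constants for arbitrary soft labels. For fixed $k$ and a suitable intensity, the resulting rate is minimax optimal in the worst case over connected graphs, even against adaptive annotation. Finally, consider arbitrarily dependent datasets of distinct points in a separable metric space, and suppose that some method learns all measurable soft labels with a budget linear in the dataset size. Then label spreading, with fixed $k$, an added minimum spanning tree and label-free tuning, also learns them, with a vanishing number of annotations per point.

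## I. Introduction

Human annotators disagree, and a soft label records this disagreement as a distribution over the classes. Measuring it for every image of a large dataset is expensive. Probabilistic label spreading (PLS), proposed by Klees et al. [1], collects single annotations at random points and diffuses them over a neighborhood graph with the kernel of Zhou et al. [2].

The consistency theorem of [1] concerns $n$ independent points in dimension $\nu$, a density bounded above and below, and Lipschitz soft labels. It uses about $n^{1-1/(2\nu+2)}\log n$ annotations. Its graph has polynomially growing degrees, and its proof uses the random-walk normalization. The experiments use the symmetric normalization, $k=20$ neighbors and spreading intensities $\alpha$ close to one. They run on image embeddings in which some points lie among neighbors of a different class. The authors name the curse of dimensionality and the spreading of wrong labels as the limitations of the method.

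We therefore ask: *What does label spreading guarantee on a sparse nearest neighbor graph if the geometry is arbitrary and the labels are smooth only in part?*

The obstacle is the presence of hubs, that is, points that are nearest neighbors of many others [3]. Stone's lemma [4] bounds their influence by a constant that is exponential in the dimension. In high dimension, $k+1$ misplaced points can corrupt the neighborhood average of every point. The same happens for spreading with the random-walk normalization. For the symmetric normalization, there is an obvious bound of $(1-\alpha)^{-2}$ on the amplification of squared errors. It degenerates as $\alpha\to1$, which is the regime in which a sparse graph averages out annotation noise.

We show that the amplification is bounded by an absolute constant. Our contributions are the following.

- **Stability.** On unweighted $k$-nearest neighbor ($k$-NN) graphs, the spreading operator has $\ell^2$ norm at most 4, for all $n$, $k$, $\alpha$ and all metrics (Theorem 1).
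- **Risk.** For edge weights of bounded ratio, we bound the mean squared error of PLS for arbitrary soft labels. For $\alpha\ge1/2$, the bias is small if and only if an explicit measure of local inconsistency is small (Theorem 2).
- **Optimality.** For fixed $k$, suitably tuned PLS attains the worst-case minimax rate over connected graphs of this type, at every budget (Theorem 3).
- **Learnability.** For sequences of datasets without duplicates, PLS on the $k$-NN graph with a spanning tree learns all measurable soft labels from $o(n)$ annotations whenever any method does so from $O(n)$ (Theorem 4).

## II. Related Work

**Label Spreading.** The closest work is [1]. Its guarantee holds for all points simultaneously, while ours is in mean square, the criterion of its experiments. A recent follow-up treats fast solvers [5].

**Risk Bounds on Graphs.** Rates for Laplacian methods are known for samples from regular densities [6], [7] and for graphs with prescribed eigenvalue growth [8]. Johnson and Zhang [9] bound the error of regularized empirical risk minimization on general graphs, and Oberman [10] applies their analysis to augmentation graphs. With degree normalization, their cut term also charges edges within a class whose endpoints have different degrees. Hubs can thus make it large even for constant labels. Our bounds have no such term. That paths are the hardest connected graphs is known from total variation denoising [11].

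**Nearest Neighbors and Hubs.** The $k$-NN rule is not universally consistent in general metric spaces [12], [13], but certain prototype rules are, for independent data [14], [15]. Laplacian-based kernels have been observed to reduce hubs [16]. Theorem 1 can be read as a dimension-free, mean-square form of Stone's lemma for label spreading.

**Learning under Dependence.** Hanneke [17] introduced rules that learn whenever learning is possible, and Blanchard [18] gave a nearest neighbor rule of this kind for online learning. The condition in Theorem 4 and the random-labeling proof of its necessity are adapted from [17]. The new part is that label spreading with $O(n)$ edges succeeds under this condition.

**Proof Techniques.** Identity (8) below is a polarized form of the classical ground-state representation; see, e.g., [19]. Comparisons between degree and Laplacian forms on sparse graphs appear in [20]. We also use a standard shortest-path argument for return probabilities [21] and Assouad's method [22]. Our main step is to test the spreading equation against concave functions of its own normalizer.

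## III. Method

**Task Description.** Points $x_1,\dots,x_n$ in a metric space $(\mathcal X,\rho)$ carry soft labels $p_i$ in the probability simplex $\Delta_C$, where $C\ge2$. Annotating $x_i$ returns the one-hot vector of a fresh sample from $p_i$. We write $|\cdot|$ for the Euclidean norm and set
$$\|f\|_n^2=\frac1n\sum_i|f_i|^2 .$$
The risk of an estimate $\hat p$ is $\mathbb E\|\hat p-p\|_n^2$. A *strategy* sees the dataset, selects points for annotation and returns an estimate. It may be adaptive and randomized, and it may annotate a point repeatedly. The letter $c$ denotes positive absolute constants.

**Neighborhood Graphs.** A nonnegative $n\times n$ matrix $W$ defines the affinities $A=W+W^\top$, the degrees $d=A\mathbf 1$ and $D=\operatorname{diag}(d)$.

**Definition 1.** Let $k\ge1$ and $B\ge1$. We call $W$ a *$(k,B)$-graph* if its diagonal is zero, every row has at least $k$ nonzero entries and sum at most $B$, and all nonzero entries lie in $[1/k,B/k]$.

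Such a graph has $d_i\ge1$. Column sums are unrestricted, so hubs of any size are allowed. The main examples, with ties broken by index, are these.

- The unweighted $k$-NN graph has $W_{ij}=1/k$ if $x_j$ is one of the $k$ nearest neighbors of $x_i$. Here $B=1$.
- A $k$-NN graph with weights in $[w,1]$ has $B=1/w$ after a rescaling, which does not affect PLS.
- The *connected $k$-NN graph* has $W_{ij}=1/k$ if $x_j$ is one of the $k$ nearest neighbors of $x_i$, or its parent in a rooted minimum spanning tree. Here $B=2$.

**Probabilistic Label Spreading.** For $\alpha\in[0,1)$, let $S=D^{-1/2}AD^{-1/2}$ and $R=(I-\alpha S)^{-1}$. PLS draws indices $I_1,\dots,I_m$ independently and uniformly, obtains annotations $Y_1,\dots,Y_m$ and returns
$$\hat p_q=\frac{\sum_{l=1}^m R_{q,I_l}Y_l}{\sum_{l=1}^m R_{q,I_l}}. \tag{1}$$
If the denominator vanishes, it returns the uniform label. This is Eq. (3) of [1]. As $m\to\infty$, the estimate converges to $Tp$, where
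$$T_{ij}=\frac{R_{ij}}{(R\mathbf 1)_i}$$
is the *spreading operator*.

**Stability.** The rows of $T$ sum to one, but its column sums admit no bound independent of $n$. Its $\ell^2$ norm is nevertheless bounded.

**Theorem 1.** *Let $W\ge0$ have positive degrees and row sums at most $B$, where $B\ge1$. For all $\alpha\in[0,1)$ and all $f_1,\dots,f_n\in\mathbb R^C$,*
$$\sum_i\min\{1,\sqrt{d_i}\}\,|(Tf)_i|^2\le16\sqrt B\sum_i|f_i|^2. \tag{2}$$
*In particular, $\|Tf\|_n\le4\|f\|_n$ on every unweighted $k$-NN graph.*

On such a graph, changing the soft labels of any fraction $\eta$ of the points changes $Tp$ by at most $32\eta$ in mean square.

The theorem also covers the Gaussian weights of [1], with any bandwidth $\sigma$. Dividing them by $k$ gives $B=1$. The factor on the left of (2) is then at least $\exp(-r_i^2/4\sigma^2)$, where $r_i$ is the $k$-NN radius of $x_i$.

**Risk Bound.** We measure how far the soft labels are from being locally consistent by
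$$\mathcal K_\alpha(p)=\inf_g\Big\{\|p-g\|_n^2+\frac{\alpha}{1-\alpha}\,\mathcal E(g)\Big\},\qquad \mathcal E(g)=\frac1n\sum_{i,j}W_{ij}|g_i-g_j|^2,$$
where $g$ ranges over $(\mathbb R^C)^n$. A misplaced point can be relabeled at a cost of at most $2/n$, however many edges it has.

**Theorem 2.** *Consider a $(k,B)$-graph with $\kappa$ connected components, any soft labels $p$, any $\alpha\in[0,1)$ and any $m\ge1$. The bias $b=\|Tp-p\|_n$ satisfies*
$$b^2\le35\sqrt B\,\mathcal K_\alpha(p),\qquad\text{and}\qquad \mathcal K_\alpha(p)\le cB^{5/2}\sqrt b\quad\text{if }\alpha\ge\tfrac12. \tag{3}$$
*The sampling error satisfies*
$$\mathbb E\|\hat p-Tp\|_n^2\le\frac4m\sum_{i,j}T_{ij}^2\le\frac{128B^{3/2}}m\big(\kappa+13Bn\sqrt{1-\alpha}\big). \tag{4}$$
*Consequently,*
$$\mathbb E\|\hat p-p\|_n^2\le cB^{5/2}\Big(\mathcal K_\alpha(p)+\frac nm\sqrt{1-\alpha}+\frac\kappa m\Big). \tag{5}$$

No constant depends on the dimension, the maximal degree, $k$ or $C$. By (3) and (4), the smoothness requirement cannot be weakened. Along any sequence of problems with bounded $B$, $\alpha\ge1/2$ and vanishing right-hand side in (4), PLS is consistent if and only if $\mathcal K_\alpha(p)\to0$.

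**Baseline Algorithms.** The symmetric normalization is essential for Theorem 1. Place $k+1$ points at the origin and the others at distinct standard basis vectors, and let $f$ be the indicator of the central points. In the unweighted $k$-NN graph, all neighbors of an outer point are central. Neighborhood averaging therefore returns $1$ at every outer point.

Now replace $S$ by $D^{\gamma-1}AD^{-\gamma}$ with $0\le\gamma\le1/2$, where $\gamma=0$ is the random-walk normalization. The resulting operator $T_\gamma$ weights each discounted visit of the random walk to $j$ by $d_j^{-\gamma}$. The walk is central on at least one of any two consecutive steps, and all degrees lie in $[1,2+n/k]$. Hence
$$(T_\gamma f)_i\ge\frac{\alpha}{1+\alpha}(2+n/k)^{-\gamma}$$
at every outer point. For fixed $\alpha>0$ and every $\gamma<1/2$, the amplification thus grows at least like $(n/k)^{1-2\gamma}$.

For $\gamma=1/2$ and $\alpha\to1$, the squared norm of $T$ on this graph tends to $n\sum_id_i/(\sum_i\sqrt{d_i})^2$, which approaches $2$ as $n\to\infty$. The best constant in (2) therefore lies between $2$ and $16$.

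## IV. Theoretical Results

**Performance Depending on Annotation Budget.** For $\eta\ge0$ and $s>0$, let $\mathcal P(\eta,s)$ contain all soft labels $p$ such that some $g$ satisfies $\|p-g\|_n^2\le\eta$ and $\mathcal E(g)\le s$. Define
$$\Phi(\eta,s)=\min\Big\{1,\ \frac nm,\ \eta+\frac1m+\Big(\frac{sn^2}{m^2}\Big)^{1/3}\Big\}.$$

**Theorem 3.** *Let $n>k$ and $m\ge1$.*

*(a) Choose $1-\alpha=(sm/n)^{2/3}$ if the last entry of the minimum is strictly the smallest, and $\alpha=0$ otherwise. On every connected $(k,B)$-graph, PLS has risk at most $cB^{5/2}\Phi(\eta,s)$ for all $p\in\mathcal P(\eta,s)$.*

*(b) On the unweighted $k$-NN graph of $\{1,\dots,n\}\subset\mathbb R$, which is connected, every strategy with at most $m$ annotations has risk at least $c\,\Phi(\eta,s/k^2)$ for some $p\in\mathcal P(\eta,s)$.*

For fixed $k$ and $B$, the bounds match up to a constant. PLS on an arbitrary connected graph is thus as accurate as the best strategy on a line. The optimal intensity decreases with the budget, and at large budgets $\alpha=0$ attains the rate. Both effects agree with the experiments in [1].

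**Corollary 1.** *Take any $n$ points in $[0,1]^\nu$, $\nu\ge3$, and suppose that $\|p-g\|_n^2\le\eta$ for an $L_g$-Lipschitz function $g$, where $L_g>0$. On the connected $k$-NN graph, PLS with a suitable $\alpha$ satisfies*
$$\mathbb E\|\hat p-p\|_n^2\le c_\nu\Big(\eta+\frac1m+\Big(\frac{L_g\,k^{1/\nu}n^{1-1/\nu}}m\Big)^{2/3}\Big),$$
*where $c_\nu$ depends only on $\nu$.*

For fixed $k$ and $L_g$, any budget $m\gg n^{1-1/\nu}$ therefore gives risk $O(\eta)+o(1)$, with no density assumption.

**Learnability.** We now drop smoothness, finite dimension and independence. Let $\mathcal X$ be separable and fix $k\ge1$. For each $n>k$, let $(X_{n,1},\dots,X_{n,n})$ be a random dataset with an arbitrary joint law, and put
$$\mu_n(U)=\frac1n\sum_i\mathbb P(X_{n,i}\in U).$$
A sequence of strategies *learns* if its risk, averaged over the dataset, tends to zero for every Borel function $p:\mathcal X\to\Delta_C$.

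*Self-tuned PLS* uses the connected $k$-NN graph with
$$\delta=\min\Big\{1,\ \frac1n+\frac1n\sum_{i,j}W_{ij}\min\{1,\rho(x_i,x_j)^2\}\Big\},\qquad \alpha=1-\delta^{4/5},\qquad m=\lceil n\delta^{1/5}\rceil. \tag{6}$$
These parameters are computed before any annotation is collected.

**Theorem 4.** *Suppose that the points of each dataset are almost surely distinct. The following are equivalent.*

*(a) For some constant $K$, a sequence of strategies with at most $Kn$ annotations learns. The strategies may depend on the laws of the datasets.*

*(b) For all Borel sets $U_j\downarrow\emptyset$, we have $\sup_n\mu_n(U_j)\to0$.*

*(c) Self-tuned PLS learns, and $\mathbb E[m/n]\to0$.*

*The implication from (b) to (c) does not require distinct points.*

Condition (b) holds, for example, whenever all points have the same marginal law, whatever their dependence.

**Confidence Intervals.** On a $(k,B)$-graph, suppose that $p\in\mathcal P(\eta,s)$ and let $b_0^2=35\sqrt B\,(\eta+\frac{\alpha s}{1-\alpha})$. For $\varepsilon\in(0,1)$, consider the balls around $\hat p_q$ with radii
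$$\varepsilon^{-1/2}\Big(b_0+2\Big(\frac nm\sum_jT_{qj}^2\Big)^{1/2}\Big).$$
Markov's inequality, applied to (3) and to the pointwise bound (13) below, shows that they miss an expected fraction of at most $2\varepsilon$ of the soft labels. This requires bounds on $\eta$ and $s$, but no global Lipschitz constant.

## V. Limitations

Our guarantees are averages over the dataset. The constants in (4) and (5) are too large to be informative at the parameter values of [1], although the middle expression in (4) can be computed from the graph. Theorem 3 is a worst-case statement over graphs, and its choice of $\alpha$ uses $\eta$ and $s$. It does not assert optimality on each graph.

Only Theorem 1 permits arbitrarily small edge weights. With a global Gaussian bandwidth, outliers can make $B$ large in Theorems 2 and 3. Theorem 4 uses equal weights and adds a spanning tree, since small components may otherwise receive no annotation. Finally, the pseudocode in the appendix of [1] rescales each column of $R$ by its maximum. We analyze the estimator (1), without this rescaling.

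## VI. Conclusion

On unweighted nearest neighbor graphs, symmetrically normalized label spreading amplifies squared label errors by at most a constant, regardless of hubs and spreading intensity. Once the graph is connected, this stability gives the worst-case optimal rate for fixed $k$. For datasets without duplicates, it also gives consistency at a vanishing annotation rate whenever all measurable soft labels are learnable with a linear budget. The best constant in Theorem 1 remains open.

## References

[1] J. Klees, T. Riedlinger, P. Stehr, B. Böddecker, D. Kondermann, and M. Rottmann, "Probabilistic label spreading: Efficient and consistent estimation of soft labels with epistemic uncertainty on graphs," arXiv:2602.04574, 2026.

[2] D. Zhou, O. Bousquet, T. N. Lal, J. Weston, and B. Schölkopf, "Learning with local and global consistency," *NIPS*, 2003.

[3] M. Radovanović, A. Nanopoulos, and M. Ivanović, "Hubs in space: Popular nearest neighbors in high-dimensional data," *JMLR*, vol. 11, 2010.

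[4] C. J. Stone, "Consistent nonparametric regression," *Ann. Statist.*, vol. 5, 1977.

[5] A. van Betteray, J. Klees, M. Schäfers, and M. Rottmann, "Algebraic multigrid acceleration for efficient label spreading," arXiv:2608.26309, 2026.

[6] J. Calder, D. Slepčev, and M. Thorpe, "Rates of convergence for Laplacian semi-supervised learning with low labeling rates," *Res. Math. Sci.*, vol. 10, 2023.

[7] A. Green, S. Balakrishnan, and R. J. Tibshirani, "Minimax optimal regression over Sobolev spaces via Laplacian regularization on neighborhood graphs," *AISTATS*, 2021.

[8] A. Kirichenko and H. van Zanten, "Minimax lower bounds for function estimation on graphs," *Electron. J. Stat.*, vol. 12, 2018.

[9] R. Johnson and T. Zhang, "On the effectiveness of Laplacian normalization for graph semi-supervised learning," *JMLR*, vol. 8, 2007.

[10] A. M. Oberman, "Fast rates for semi-supervised learning via data-augmentation graph regularization," arXiv:2607.07513, 2026.

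[11] O. H. Madrid Padilla, J. Sharpnack, J. G. Scott, and R. J. Tibshirani, "The DFS fused lasso: Linear-time denoising over general graphs," *JMLR*, vol. 18, 2018.

[12] F. Cérou and A. Guyader, "Nearest neighbor classification in infinite dimension," *ESAIM Probab. Stat.*, vol. 10, 2006.

[13] V. G. Pestov, "Universal consistency of the $k$-NN rule in metric spaces and Nagata dimension. III," arXiv:2512.17058, 2025.

[14] S. Hanneke, A. Kontorovich, S. Sabato, and R. Weiss, "Universal Bayes consistency in metric spaces," *Ann. Statist.*, vol. 49, 2021.

[15] L. Györfi and R. Weiss, "Universal consistency and rates of convergence of multiclass prototype algorithms in metric spaces," *JMLR*, vol. 22, 2021.

[16] I. Suzuki, K. Hara, M. Shimbo, Y. Matsumoto, and M. Saerens, "Investigating the effectiveness of Laplacian-based kernels in hub reduction," *AAAI*, 2012.

[17] S. Hanneke, "Learning whenever learning is possible: Universal learning under general stochastic processes," *JMLR*, vol. 22, 2021.

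[18] M. Blanchard, "Universal online learning: An optimistically universal learning rule," *COLT*, 2022.

[19] M. Filoche, S. Mayboroda, and T. Tao, "The effective potential of an $M$-matrix," *J. Math. Phys.*, vol. 62, 2021.

[20] M. Bonnefont, S. Golénia, and M. Keller, "Eigenvalue asymptotics for Schrödinger operators on sparse graphs," *Ann. Inst. Fourier*, vol. 65, 2015.

[21] D. Aldous and J. A. Fill, *Reversible Markov Chains and Random Walks on Graphs*, unfinished monograph, 2002, Ch. 6.

[22] A. B. Tsybakov, *Introduction to Nonparametric Estimation*. Springer, 2009.

## Appendix

### A. Supplementary Material Overview

Section B proves Theorems 1 and 2. Section C proves Theorem 3 and Corollary 1, and Section D proves Theorem 4. The two lemmas used in Sections C and D are proved in Section E.

### B. Stability and Risk Proof

> **Idea / Motivation.** The vector $Tf$ is a quotient of two solutions of the same linear system. Testing the system against a concave function of the denominator produces only nonnegative terms. A truncation gives stability, and a logarithmic modification of it gives the bias bound. Hubs are harmless because each edge can be charged to the point that selected it. Stability, applied to $\sqrt d$, then shows that the denominator is rarely small, which controls the variance.

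Products, quotients and functions of vectors are taken entrywise. In Steps 2 and 3 it suffices to treat scalar-valued vectors and then sum over the $C$ coordinates.

**Step 1 – The spreading equation**

Put $t=1/(1-\alpha)$, $P=D^{-1}A$, $L=D-A$ and
$$M=D-\alpha A=(1-\alpha)D+\alpha L .$$
We have $\langle g,Lg\rangle=n\mathcal E(g)\ge0$, so $M$ is positive definite. Also $R=D^{1/2}M^{-1}D^{1/2}$, and $0\prec R\preceq tI$ because the spectrum of $S$ lies in $[-1,1]$. Define
$$V=M^{-1}\sqrt d=\sum_{l\ge0}\alpha^lP^ld^{-1/2}.$$
Then $V\ge d^{-1/2}$, and $V\le t$ if all degrees are at least one. Since $R\mathbf 1=\sqrt d\,V$,
$$M(V\,Tf)=\sqrt d\,f. \tag{7}$$

For all $u,v,\phi\in\mathbb R^n$,
$$2\langle u\phi,M(v\phi)\rangle=\sum_i\phi_i^2\big[u_i(Mv)_i+v_i(Mu)_i\big]+\alpha\sum_{i,j}A_{ij}u_iv_j(\phi_i-\phi_j)^2. \tag{8}$$
Indeed, by symmetry of $A$, both sides equal $2\sum_id_iu_iv_i\phi_i^2-2\alpha\sum_{i,j}A_{ij}u_iv_j\phi_i\phi_j$.

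Let $h$ be concave and nondecreasing on $[0,\infty)$, with $h(0)=0$ and left derivative $h'$. Set $\chi=h(V)$ and
$$\beta_{ij}=h(V_i)-h(V_j)-h'(V_i)(V_i-V_j)\ge0 .$$
Concavity also gives $h(V_i)\ge h'(V_i)V_i$. Using $M=(1-\alpha)D+\alpha L$ and $MV=\sqrt d$, we obtain
$$(M\chi)_i\ge h'(V_i)(MV)_i+\alpha\sum_jA_{ij}\beta_{ij}\ge\alpha\sum_jA_{ij}\beta_{ij}\ge0. \tag{9}$$

**Step 2 – Proof of Theorem 1**

Let $\phi=Tf$, $\chi=\min\{1,V\}$ and $\zeta=\chi\phi$. We may assume $\phi\ne0$. Define $y,z>0$ by
$$y^2=\sum_i\chi_i\sqrt{d_i}\,\phi_i^2,\qquad z^2=\sum_id_i\zeta_i^2 .$$
Apply (8) with $(u,v)=(\chi,V)$, using (7), and then with $(u,v)=(\chi,\chi)$:
$$2\langle\zeta,\sqrt d\,f\rangle=y^2+\sum_i\phi_i^2V_i(M\chi)_i+\alpha\sum_{i,j}A_{ij}\chi_iV_j(\phi_i-\phi_j)^2,$$
$$\langle\zeta,M\zeta\rangle=\sum_i\phi_i^2\chi_i(M\chi)_i+\frac\alpha2\sum_{i,j}A_{ij}\chi_i\chi_j(\phi_i-\phi_j)^2 .$$
Since $\chi\le V$ and $M\chi\ge0$, a termwise comparison and Cauchy–Schwarz give
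$$2z|f|\ge y^2+\langle\zeta,M\zeta\rangle. \tag{10}$$

The $i$-th row sum of $W$ is at most $\min\{B,d_i\}\le\sqrt{Bd_i}$, and the $j$-th column sum is at most $d_j$. With $\chi^2\le\chi$ and $\lambda=2B^{1/4}$, it follows that
$$|\langle\zeta,A\zeta\rangle|\le2\Big(\sum_{i,j}W_{ij}\zeta_i^2\Big)^{1/2}\Big(\sum_{i,j}W_{ij}\zeta_j^2\Big)^{1/2}\le\lambda yz .$$
As $M$ is positive definite, $\langle\zeta,M\zeta\rangle\ge z(z-\lambda y)_+$. Inserting this into (10) yields
$$2z|f|\ge y^2+z(z-\lambda y)_+\ge\frac{yz}\lambda .$$
The last inequality is immediate if $z\le\lambda y$. Otherwise $z\ge y/\lambda$, so $z(z-\lambda y)\ge yz/\lambda-y^2$.

We conclude that $y^2\le4\lambda^2|f|^2=16\sqrt B\,|f|^2$. Finally, $V\ge d^{-1/2}$ gives $\chi_i\sqrt{d_i}\ge\min\{1,\sqrt{d_i}\}$. This proves (2). $\square$

In the remaining steps $W$ is a $(k,B)$-graph, so $d\ge1$ and $V\le t$.

**Step 3 – Bounding the bias**

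We first show that every $g$ satisfies
$$\|Tg-g\|_n^2\le10\,\alpha t\,\mathcal E(g). \tag{11}$$
This is trivial for $\alpha=0$, so let $t>1$. Define
$$h(\tau)=1+\frac\tau t\log\frac{et}\tau\quad\text{on }[1,t],$$
with $h(\tau)=\tau h(1)$ on $[0,1]$ and $h=2$ on $[t,\infty)$. On $(1,t]$ we have $h'(\tau)=t^{-1}\log(t/\tau)\in[0,1]$. Thus $h$ is concave and nondecreasing, and $\min\{1,\tau\}\le h(\tau)\le2$.

Let $\chi=h(V)$ and $\psi=Tg-g$. By (7) and $MV=\sqrt d$,
$$(M(V\psi))_i=\alpha\sum_jA_{ij}V_j(g_j-g_i).$$
Write $\sum'$ for the sum over unordered pairs $\{i,j\}$, each labeled so that $V_j\le V_i$. We apply (8) to $\psi$ with $(u,v)=(\chi,V)$. Using (9) and $\chi\sqrt d\ge1$, and discarding nonnegative terms, we get
$$|\psi|^2+\alpha\sum\nolimits'A_{ij}Q_{ij}\le2\alpha\sum\nolimits'A_{ij}J_{ij}(g_j-g_i), \tag{12}$$
where
$$Q_{ij}=\chi_jV_i(\psi_i-\psi_j)^2+V_i\beta_{ij}\psi_i^2,\qquad J_{ij}=\chi_iV_j\psi_i-\chi_jV_i\psi_j .$$

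We claim that $J_{ij}^2\le10t\,Q_{ij}$. Write
$$J_{ij}=\chi_jV_i(\psi_i-\psi_j)-\omega\psi_i,\qquad\omega=\chi_jV_i-\chi_iV_j .$$
Here $\omega\ge0$, because $h(\tau)/\tau$ is nonincreasing. If $V_i\le1$, then $\omega=0$. Otherwise put $v=\max\{1,V_j\}$. Since $h(V_j)/V_j=h(v)/v$,
$$\omega=\frac{V_j}v\big(h(v)V_i-h(V_i)v\big)\le2(V_i-v).$$
Moreover, using $\log(V_i/\tau)\ge1-\tau/V_i$,
$$\beta_{ij}=\int_{V_j}^{V_i}\big(h'(\tau)-h'(V_i)\big)\,d\tau\ge\frac1t\int_v^{V_i}\log\frac{V_i}\tau\,d\tau\ge\frac{(V_i-v)^2}{2tV_i}.$$
In both cases $\omega^2\le8tV_i\beta_{ij}$. As $\chi_jV_i\le2t$, Cauchy–Schwarz proves the claim.

The claim gives $2J_{ij}(g_j-g_i)\le Q_{ij}+10t(g_j-g_i)^2$. Substituting this into (12) proves (11).

By Theorem 1, (11) and the triangle inequality,
$$\|Tp-p\|_n\le5B^{1/4}\|p-g\|_n+\sqrt{10\,\alpha t\,\mathcal E(g)} .$$
Cauchy–Schwarz and the infimum over $g$ give the first inequality in (3).

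**Step 4 – Bounding the sampling error**

Fix $q$ and put $w_l=nT_{q,I_l}$. These variables are independent, with
$$\mathbb Ew_l=1,\qquad \mathbb E[w_lY_l]=(Tp)_q,\qquad \mathbb Ew_l^2=n\sum_jT_{qj}^2 .$$
Let $\bar w=\frac1m\sum_lw_l$. We have $\frac1m\sum_lw_lY_l=\bar w\hat p_q$, also when $\bar w=0$. Hence
$$\hat p_q-(Tp)_q=\Big(\frac1m\sum_lw_lY_l-(Tp)_q\Big)+(1-\bar w)\hat p_q .$$
Since $|Y_l|=1$ and $|\hat p_q|\le1$, each summand has second moment at most $\mathbb Ew_1^2/m$. Therefore
$$\mathbb E|\hat p_q-(Tp)_q|^2\le\frac{4n}m\sum_jT_{qj}^2. \tag{13}$$
Averaging over $q$ gives the first inequality in (4).

**Step 5 – Bounding the graph weights**

From $M\mathbf 1=d/t$ and (7), we get $T\sqrt d=t/V$. Apply Theorem 1 to $\sqrt d$ restricted to a connected component $H$. Since $\sum_{q\in H}d_q\le2B|H|$,
$$\sum_{q\in H}(t/V_q)^2\le32B^{3/2}|H|. \tag{14}$$
Put $G_q=((tM)^{-1})_{qq}$. Because $R^2\preceq tR$,
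$$\sum_jT_{qj}^2=\frac{(R^2)_{qq}}{d_qV_q^2}\le(t/V_q)^2\,G_q .$$
The second inequality in (4) therefore follows from (14) once we show that
$$G_q\le\frac1{|H|}+\frac{13B}{\sqrt t}\qquad\text{for }q\in H. \tag{15}$$

We have $G_q=(td_q)^{-1}\sum_l\alpha^l(P^l)_{qq}$. All entries of $P$ are at most $2B/k$, and so are those of $P^l$ for $l\ge1$. Thus $G_q\le\min\{1,\,1/t+2B/k\}$. This proves (15) when $t\le\max\{2,k^2\}$.

Otherwise let $r=\lceil\sqrt t/k\rceil$, so that $\sqrt t\le kr\le2\sqrt t$. Let $U$ be the set of vertices within $3r$ edges of $q$. If $U\ne H$, there is a shortest path of length $3r$ starting at $q$. Its vertices at positions $0,3,\dots,3(r-1)$ have disjoint neighborhoods inside $U$, each of size at least $k$. In either case, $|U|\ge\min\{|H|,\sqrt t\}$.

Given $f\in\mathbb R^n$, choose $j\in U$ with $f_j^2\le|f|^2/|U|$. Every edge has affinity at least $1/k$, so summing along a path gives $(f_q-f_j)^2\le3rk\langle f,Lf\rangle$. By Cauchy–Schwarz,
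$$f_q^2\le\Big(\frac1{|U|}+\frac{3rk}{t-1}\Big)\big(|f|^2+(t-1)\langle f,Lf\rangle\big)\le\Big(\frac1{|H|}+\frac{13}{\sqrt t}\Big)\langle f,tMf\rangle,$$
where we used $tM=D+(t-1)L$. For $f=(tM)^{-1}e_q$, both $f_q$ and $\langle f,tMf\rangle$ equal $G_q$. This proves (15), and hence (4) and (5).

**Step 6 – Small bias forces local consistency**

Let $\alpha\ge1/2$ and $\theta>0$, and put $U_\theta=\{i:V_i<\theta t\}$. By (14),
$$|U_\theta|\le32B^{3/2}\theta^2n .$$
For $i\in U_\theta$, the inequality $(MV)_i\ge0$ gives $\sum_jA_{ij}V_j\le2d_i\theta t$. So at least half of the degree of $i$ comes from edges into $U_{4\theta}$, and
$$\sum_{i\in U_\theta}d_i\le2\sum_{i,j\in U_{4\theta}}A_{ij}\le4B|U_{4\theta}|\le cB^{5/2}\theta^2n. \tag{16}$$

Set $\phi=Tp$, $\chi=\min\{1,V/(\theta t)\}$ and $g=\chi\phi$. Note that $|\phi_i|\le1$. Apply (8) with $u=v=\chi$, sum over coordinates and subtract $(1-\alpha)\sum_id_i|g_i|^2$:
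$$\alpha n\,\mathcal E(g)=\alpha\sum_i|\phi_i|^2\chi_i(L\chi)_i+\frac\alpha2\sum_{i,j}A_{ij}\chi_i\chi_j|\phi_i-\phi_j|^2. \tag{17}$$

Outside $U_\theta$, the vector $\chi$ is maximal, so $(L\chi)_i\ge0$. Inside $U_\theta$, (9) gives $\alpha(L\chi)_i\ge-d_i/t$. Since the entries of $L\chi$ sum to zero, the first term of (17) is at most
$$\alpha\sum_i\big((L\chi)_i\big)_+=\alpha\sum_i\big((L\chi)_i\big)_-\le\frac1t\sum_{i\in U_\theta}d_i .$$

For the second term, (7) and (8) with $u=v=V$ give
$$\frac\alpha2\sum_{i,j}A_{ij}V_iV_j|\phi_i-\phi_j|^2=\sum_i(R\mathbf 1)_i\,\langle\phi_i,p_i-\phi_i\rangle\le|R\mathbf 1|\sqrt n\,b\le tnb .$$
Using $\chi\le V/(\theta t)$ and (16), we obtain
$$\alpha t\,\mathcal E(g)\le cB^{5/2}\theta^2+b/\theta^2 .$$

Also $\|p-g\|_n^2\le2b^2+2|U_\theta|/n$ and $b\le\sqrt2$. Taking $\theta^2=\sqrt b$, or letting $\theta\to0$ if $b=0$, gives the second inequality in (3). This completes the proof of Theorem 2. $\square$

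### C. Optimality Proof

We use the following two lemmas.

**Lemma 1 (Assouad's bound for adaptive annotation).** *Let $\varphi_1,\dots,\varphi_N\in[0,1]^n$ have disjoint supports, and let $0\le a\le1/4$ with $64a^2m\le N$. For $\sigma\in\{\pm1\}^N$, let*
$$p_i^\sigma=\big(\tfrac12+a\sigma_l\varphi_l(i),\ \tfrac12-a\sigma_l\varphi_l(i),\ 0,\dots,0\big)$$
*on the support of $\varphi_l$, and let $p_i^\sigma$ be independent of $\sigma$ elsewhere. For every strategy with at most $m$ annotations, the risk averaged over $\sigma$ is at least $a^2N\min_l\|\varphi_l\|_n^2$.*

**Lemma 2 (Long edges).** *Suppose that $N$ sets of diameter at most $r$ cover all but $n_0$ data points. In the connected $k$-NN graph, the entries $W_{ij}$ with $\rho(x_i,x_j)>r$ sum to at most $(k+1)N+2n_0$.*

**Step 1 – The upper bound**

For $\alpha=0$ we have $T=I$, so the risk is at most $\min\{2,4n/m\}$ by (4). If the last entry in $\Phi$ is strictly the smallest, then $sm/n<1$, and $1-\alpha=(sm/n)^{2/3}$ is admissible. With this choice,
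$$\frac s{1-\alpha}=\frac nm\sqrt{1-\alpha}=\Big(\frac{sn^2}{m^2}\Big)^{1/3}.$$
Theorem 3(a) now follows from (5) with $\kappa=1$.

**Step 2 – The lower bound**

We apply Lemma 1 three times, using the label $(\frac12,\frac12,0,\dots,0)$ outside the supports.

First, take $N=1$, $\varphi_1=\mathbf 1$ and $a^2=1/(64m)$. The labels are constant, and the risk is at least $1/(64m)$.

Second, take the $n$ indicators of single points and $a^2=\min\{1,\eta,n/m\}/64$. The labels are within squared distance $2a^2\le\eta$ of a constant, and the risk is at least $a^2$.

Third, let
$$\theta=\min\Big\{1,\ \frac nm,\ \Big(\frac{sn^2}{k^2m^2}\Big)^{1/3}\Big\}.$$
If $\theta<1/m$, the first case already gives risk at least $\theta/64$. Otherwise $1\le n/(m\theta)\le n$. Put $\ell=\lceil n/(m\theta)\rceil$ and form $N=\lfloor n/\ell\rfloor$ consecutive blocks of length $\ell$. Then $N\ge n/(2\ell)\ge m\theta/4$.

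On each block, take the tent function with values $\min\{i,\ell+1-i\}/\ell$ for $i=1,\dots,\ell$. Its sum is at least $\ell/4$, so its sum of squares is at least $\ell/16$. Let $a^2=\theta/256$, which satisfies $64a^2m\le N$. A signed sum of tents has increments at most $2/\ell$, and all edges have length at most $k$. Hence
$$\mathcal E(p^\sigma)\le\frac{8a^2k^2}{\ell^2}\le\frac{k^2m^2\theta^3}{n^2}\le s .$$
Lemma 1 gives risk at least $a^2/32$.

Since $\Phi(\eta,s/k^2)\le1/m+\min\{1,\eta,n/m\}+\theta$, Theorem 3(b) follows. $\square$

**Step 3 – Proof of Corollary 1**

For $r\le\sqrt\nu$, the cube is covered by at most $(2\sqrt\nu/r)^\nu$ sets of diameter at most $r$. No edge is longer than $\sqrt\nu$, and the entries of $W$ sum to at most $2n$. Lemma 2 gives
$$\mathcal E(g)\le L_g^2\int_0^\infty2r\min\Big\{2,\ \frac{2k}n\Big(\frac{2\sqrt\nu}r\Big)^\nu\Big\}\,dr\le c_\nu L_g^2(k/n)^{2/\nu},$$
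where the integral converges because $\nu>2$. Apply Theorem 3(a) with this value of $s$. $\square$

### D. Learnability Proof

Since $m\le n$ in (6), (c) implies (a). Steps 1 and 2 show that (b) implies (c), and Step 3 shows that (a) implies (b).

**Step 1 – The edges become short**

Fix $r\in(0,1)$. By separability, countably many Borel sets of diameter at most $r$ cover $\mathcal X$. By (b), there is an $N$ such that the first $N$ of them have total $\mu_n$-measure at least $1-r$ for every $n$. The number $n_0$ of uncovered points then satisfies $\mathbb En_0\le rn$. Lemma 2 yields
$$\mathbb E\delta\le\frac{1+(k+1)N}n+2r^2+2r .$$
As $r$ is arbitrary, $\mathbb E\delta\to0$. By Jensen's inequality, $\mathbb E\delta^{1/5}\to0$, and thus $\mathbb E[m/n]\to0$.

**Step 2 – One Lipschitz function approximates $p$ for all $n$**

Let $\mu=\sum_n2^{-n}\mu_n$ and $\varepsilon>0$. There is an $\varepsilon'>0$ such that $\mu(U)<\varepsilon'$ implies $\sup_n\mu_n(U)\le\varepsilon$. If not, choose $F_j$ with $\mu(F_j)\le2^{-j}$ and $\sup_n\mu_n(F_j)>\varepsilon$. The set $F=\limsup_jF_j$ is null for $\mu$, and hence for every $\mu_n$. The sets $\bigcup_{l\ge j}F_l\setminus F$ then contradict (b).

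Bounded Lipschitz functions are dense in $L^2(\mu)$, and the projection onto $\Delta_C$ is a contraction. So for any Borel $p$, there is an $L_g$-Lipschitz function $g:\mathcal X\to\Delta_C$ with $\mu(|p-g|^2>\varepsilon)<\varepsilon'$. For every $n$,
$$\mathbb E\|p-g\|_n^2\le3\varepsilon,\qquad \mathcal E(g)\le2\max\{2,L_g^2\}\,\delta .$$

Apply (5) conditionally on the dataset, with $B=2$ and $\kappa=1$. Under (6), each of $\delta/(1-\alpha)$, $\frac nm\sqrt{1-\alpha}$ and $1/m$ is at most $\delta^{1/5}$. Therefore
$$\mathbb E\|\hat p-p\|_n^2\le c\big(\varepsilon+(1+L_g^2)\,\mathbb E\delta^{1/5}\big).$$
Letting $n\to\infty$ and then $\varepsilon\to0$ proves (c).

**Step 3 – Without (b), no strategy learns**

Suppose that $U_j\downarrow\emptyset$ and that $\sup_n\mu_n(U_j)>2\varepsilon$ for all $j$ and some $\varepsilon>0$. For each fixed $n$, we have $\mu_n(U_j)\to0$. We can therefore choose recursively $n_1<n_2<\dots$ and $j_1<j_1'<j_2<j_2'<\dots$ with
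$$\mu_{n_l}(U_{j_l})>2\varepsilon,\qquad\mu_{n_l}(U_{j_l'})<\varepsilon .$$
The sets $F_l=U_{j_l}\setminus U_{j_l'}$ are disjoint, and $\mu_{n_l}(F_l)\ge\varepsilon$.

The data points are distinct, so there is an $r_l>0$ such that, with probability at least $1-\varepsilon/2$, all pairwise distances in the dataset of size $n_l$ exceed $r_l$. Call this event $\Omega_l$. Partition $F_l$ into countably many Borel cells of diameter at most $r_l$, and give all cells of all the $F_l$ independent uniform signs $\sigma$.

Consider any strategies with budget $Kn$, where we may take $K$ to be a positive integer. Put $a^2=\varepsilon/(256K)$. Define $p^\sigma=(\frac12\pm a,\frac12\mp a,0,\dots,0)$ on each cell according to its sign, and let $p^\sigma$ be a fixed constant elsewhere.

Let $N_l$ count the points in $F_l$ of the dataset of size $n_l$. The variable $\mathbf 1_{\Omega_l}N_l/n_l$ lies in $[0,1]$ and has mean at least $\varepsilon/2$. It is thus at least $\varepsilon/4$ with probability at least $\varepsilon/4$. On this event, the $N_l$ points lie in different cells, and $64a^2Kn_l\le N_l$.

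Condition on such a dataset and on the signs of all other cells. Lemma 1, with indicators of single points, gives an average risk of at least $a^2\varepsilon/4$. So for every $l$, the risk at size $n_l$, averaged over $\sigma$, is at least $a^2\varepsilon^2/16$.

We may project all estimates onto $\Delta_C$, so that risks are at most $2$. The reverse Fatou lemma then provides one $\sigma$ for which the risk does not tend to zero. Since $p^\sigma$ is Borel, (a) fails. $\square$

### E. Proving the Lemmas

**Proof of Lemma 1.** Let $\mathbb P_\sigma$ be the law of the queries, answers and estimate, and let $\sigma^l$ be $\sigma$ with the $l$-th sign flipped. Let $m_l$ count the annotations in the support of $\varphi_l$.

Bounding the Kullback–Leibler divergence by the $\chi^2$ divergence, one such annotation contributes at most $4a^2/(\frac14-a^2)\le\frac{64}3a^2$. All other annotations contribute zero. The chain rule gives
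$$\mathrm{KL}(\mathbb P_\sigma\|\mathbb P_{\sigma^l})\le\tfrac{64}3a^2\,\mathbb E_\sigma m_l .$$
The average over $l$ is at most $1/3$. By Pinsker's and Jensen's inequalities, the total variation distance $\mathrm{TV}(\mathbb P_\sigma,\mathbb P_{\sigma^l})$ has average at most $\sqrt{1/6}<1/2$.

For any estimate, its losses on the support of $\varphi_l$ under $\sigma$ and under $\sigma^l$ sum to at least
$$\tfrac12\|p^\sigma-p^{\sigma^l}\|_n^2=4a^2\|\varphi_l\|_n^2 .$$
The two expected losses therefore sum to at least $4a^2\|\varphi_l\|_n^2\,(1-\mathrm{TV}(\mathbb P_\sigma,\mathbb P_{\sigma^l}))$. Averaging over $\sigma$ and summing over $l$ proves the claim. $\square$

**Proof of Lemma 2.** If one of the $k$ nearest neighbors of a covered point is farther away than $r$, then its covering set contains at most $k$ data points. So at most $kN+n_0$ rows contain a nearest neighbor edge longer than $r$. The nearest neighbor edges of one row have total weight one.

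The graph joining all pairs at distance at most $r$ has at most $N+n_0$ components. By Kruskal's algorithm, a minimum spanning tree has fewer than $N+n_0$ edges longer than $r$. Each has weight $1/k\le1$. Adding the two contributions proves the claim. $\square$
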